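# A short proof of Varron's extended continuous mapping theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Varron showed that outer almost sure weak convergence to a separable limit is preserved by random maps that almost surely converge continuously, provided that certain local suprema of these maps are measurable. We give a short, self-contained proof under the same assumptions. A finite partition of unity yields a measurable upper bound for the bounded Lipschitz distance, and the theorem follows by taking one expectation.

## 1 Introduction and main results

### 1.1 Introduction

Since the work of Giné and Zinn [2], bootstrap consistency for empirical processes has been expressed through a bounded Lipschitz distance computed conditionally on the sample. This distance need not be a measurable function of the sample, so it is its measurable cover that is required to tend to zero. The classical extended continuous mapping theorem [6, Theorem 1.11.1] can be applied to each sample separately, but this gives no control of the cover. Bücher and Kojadinovic [1] noted that a bootstrap version seemed to be missing, and Varron [7, Theorem 1] established one in which the maps may depend on the sample.

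Varron's proof, the only one we know of, goes through six lemmas. Two Egorov-type arguments produce a large set of samples on which the assumptions hold uniformly. On that set he proves a uniform portmanteau theorem and uniform asymptotic tightness in both spaces. He then reduces to finitely many test functions by the Arzelà–Ascoli theorem, and approximates each of them with the help of continuity sets.

The proof below needs none of these steps. We bound the distance, for every sample, by a constant multiple of the original distance, plus a small constant, plus a weighted sum of finitely many local errors. The weights are nonrandom and have total mass at most one. It is therefore enough to make each local error asymptotically small *in expectation*, which can be done one point at a time by dominated convergence. The only topological tool is the Lindelöf property: every open cover of a separable metric space has a countable subcover.

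Several ingredients are borrowed. Covering by countably many balls of small oscillation goes back at least to Ranga Rao [4]. The restriction to points that can be approached from the domains of the maps, and the completion of a subsequence in Lemma 1, come from the proof of [6, Theorem 1.11.1]. The product formula for the partition of unity is standard [5, Theorem 2.13]. Finite sums close to ours occur in [7, Lemma 6]. Kojevnikov [3, Lemma 2.3(b)] also obtains a samplewise bound by Lipschitz approximation, for probability kernels on Polish spaces and maps controlled by a global modulus of continuity. Our contribution is inequality (8), and the observation that integrating its upper limit settles the measurability problem.

### 1.2 The probabilistic framework

Let $(\Omega_1,\mathcal A_1,\mathbb P_1)$ and $(\Omega_2,\mathcal A_2,\mathbb P_2)$ be probability spaces, carrying the sample and the resampling respectively. A bounded real map $H$ on either space has a measurable cover $H^*$. This is a measurable map with $H^*\ge H$, such that $H^*\le U$ almost surely whenever $U\ge H$ is measurable. The outer expectation $\mathbb E^*H:=\mathbb E(H^*)$ is monotone and positively homogeneous. A subscript indicates the space over which we integrate.

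Let $(D,d_D)$ and $(E,d_E)$ be metric spaces, and let $B(z,\delta)$ denote an open ball of $D$. We are given:

- a Borel probability measure $\mu$ on $D$ (the limit law), and a separable Borel set $D_0$ with $\mu(D_0)=1$;
- sets $D_n\subset D$ and maps $\mathcal Z_n:\Omega_1\times\Omega_2\to D_n$;
- maps $g_n:\Omega_1\times D_n\to E$ and a Borel map $g:D\to E$.

Write $\mu(f):=\int f\,d\mu$ and $\|f\|_{BL}:=\sup|f|+\operatorname{Lip}(f)$, and let $BL_1$ be the unit ball of this norm. The metric $\rho:=2\wedge d_E$ satisfies $|L(e)-L(e')|\le\rho(e,e')$ for all $L\in BL_1(E)$. For $\omega\in\Omega_1$ define

$$
\begin{aligned}
\Delta_n(\omega)&:=\sup_{f\in BL_1(D)}\big|\mathbb E^*_{\Omega_2}f(\mathcal Z_n(\omega,\cdot))-\mu(f)\big|,\\
\Gamma_n(\omega)&:=\sup_{L\in BL_1(E)}\big|\mathbb E^*_{\Omega_2}L\big(g_n(\omega,\mathcal Z_n(\omega,\cdot))\big)-\mu(L\circ g)\big|,\\
R_n(z,\delta)(\omega)&:=\sup_{y\in D_n\cap B(z,\delta)}\rho\big(g_n(\omega,y),g(z)\big),
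\end{aligned}
$$

with $\sup\emptyset:=0$. All three take values in $[0,2]$. By homogeneity, every bounded Lipschitz function $f$ on $D$ satisfies

$$
\big|\mathbb E^*_{\Omega_2}f(\mathcal Z_n(\omega,\cdot))-\mu(f)\big|\le\|f\|_{BL}\,\Delta_n(\omega).\tag{1}
$$

The assumptions are the following.

**(HZ)** $\Delta_n^*\to0$, $\mathbb P_1$-almost surely.

**(Hg)** For every $\omega$ outside a $\mathbb P_1$-null set, $g_n(\omega,y_n)\to g(z)$ whenever $y_n\in D_n$ and $y_n\to z\in D_0$.

**(Hm)** $R_n(z,\delta)$ is measurable for all $z\in D_0$, $\delta>0$ and $n\ge1$.

These are assumptions (2), (Hg) and (5) of [7], except that (Hm) only concerns the suprema truncated at $2$.

### 1.3 The continuous mapping theorem

**Theorem 1 (Varron).** *Under (HZ), (Hg) and (Hm), we have $\Gamma_n^*\to0$, $\mathbb P_1$-almost surely.*

**Remark:** The proof of [7, Lemma 2] uses the tightness of $\mu$. This follows from separability when $D$ is complete, but not in general. Our proof uses separability alone.

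The same argument gives a version in probability, for which (Hm) is not needed.

**Proposition 1.** *Assume that $\Delta_n^*\to0$ in $\mathbb P_1$-probability and that*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E^*_{\Omega_1}R_n(z,\delta)=0\quad\text{for each }z\in D_0.\tag{2}
$$

*Then $\Gamma_n^*\to0$ in $\mathbb P_1$-probability.*

**Remark:** Condition (2) differs from condition (Hg)′ of [7, Corollary 1], whose wording lets the radius depend on $n$. Some change is needed. Take $D=D_n=E=\mathbb R$, $D_0=\{0\}$, $\mathcal Z_n=1/n$, $g_n(\omega,y)=ny$ and $g=0$. Then (HZ), (Hm) and (Hg)′ hold, but $g_n(\omega,\mathcal Z_n)=1$ for all $n$.

## 2 Proofs

### 2.1 Proof of Theorem 1

Fix $\epsilon\in(0,1)$.

#### 2.1.1 Preliminary choice of the radii

Let $S$ be the Borel set obtained by removing from $D_0$ all the $\mu$-null open balls. By the Lindelöf property, countably many of these balls cover the removed part, so $\mu(S)=1$. Moreover,

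$$
\text{every }x\in S\text{ is the limit of a sequence }x_n\in D_n.\tag{3}
$$

Indeed, fix $\delta>0$ and put $f:=(\delta-d_D(\cdot,x))_+$, so that $\mu(f)>0$. If $D_n$ misses $B(x,\delta)$, then $f(\mathcal Z_n)\equiv0$, and (1) gives $\Delta_n\ge\mu(f)/\|f\|_{BL}$ on all of $\Omega_1$. Since $\Delta_n^*\to0$ in probability, this happens for only finitely many $n$. Hence $d_D(x,D_n)\to0$, which proves (3).

**Lemma 1.** *For each $z\in S$ there is a nonrandom $\delta_z>0$ such that*

$$
\mathbb E_{\Omega_1}\Big(\limsup_{n\to\infty}R_n(z,\delta_z)\Big)\le\epsilon,\tag{4}
$$

$$
\rho(g(x),g(z))\le\epsilon\quad\text{for all }x\in S\cap B(z,\delta_z).\tag{5}
$$

**Proof:** The map $R(\delta):=\limsup_nR_n(z,\delta)$ is measurable by (Hm), and is nondecreasing in $\delta$. Let $\omega$ be as in (Hg). We claim that $R(\delta)(\omega)\to0$ as $\delta\downarrow0$. Otherwise there are $\eta>0$, indices $n_1<n_2<\cdots$ and points $y_{n_j}\in D_{n_j}\cap B(z,1/j)$ with $\rho(g_{n_j}(\omega,y_{n_j}),g(z))>\eta$. By (3) these points can be completed to a sequence $y_n\in D_n$ tending to $z$, which contradicts (Hg). Dominated convergence now provides a radius $\delta_z$ satisfying (4).

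Next let $x\in S\cap B(z,\delta_z)$, and take $x_n\to x$ as in (3). Then $x_n\in B(z,\delta_z)$ for large $n$, so for every $\omega$ as in (Hg),

$$
\rho(g(x),g(z))=\lim_{n\to\infty}\rho(g_n(\omega,x_n),g(z))\le R(\delta_z)(\omega).
$$

Taking expectations gives (5). $\square$

#### 2.1.2 Construction of a partition of unity

The balls $B(z,\delta_z/2)$, $z\in S$, cover $S$, and hence so do countably many of them. We can therefore choose $z_1,\dots,z_k\in S$ such that, with $\delta_i:=\delta_{z_i}$, the union of the balls $B(z_i,\delta_i/2)$ has $\mu$-measure at least $1-\epsilon$. For $1\le i\le k$ set

$$
f_i:=1\wedge\Big(2-\frac{2\,d_D(\cdot,z_i)}{\delta_i}\Big)_+,\qquad
\phi_i:=f_i\prod_{j=1}^{i-1}(1-f_j),\qquad
\phi_0:=\prod_{j=1}^{k}(1-f_j).
$$

The functions $\phi_0,\dots,\phi_k$ are nonnegative and Lipschitz, and their sum telescopes to $1$. For $i\ge1$, $\phi_i$ vanishes outside $B(z_i,\delta_i)$, while $\phi_0$ vanishes on $B(z_i,\delta_i/2)$. The weights $p_i:=\mu(\phi_i)$ thus sum to $1$, and $p_0\le\epsilon$. Put $C:=3\sum_{i=0}^k\|\phi_i\|_{BL}$. None of these objects depends on $n$ or $\omega$.

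#### 2.1.3 Conclusion of the proof

Fix any $n\ge1$, $\omega\in\Omega_1$ and $L\in BL_1(E)$. Set $a_0:=0$, $r_0:=1$ and

$$
a_i:=L(g(z_i)),\qquad r_i:=R_n(z_i,\delta_i)(\omega),\qquad 1\le i\le k.
$$

For $0\le i\le k$, if $y\in D_n$ and $\phi_i(y)>0$, then $|L(g_n(\omega,y))-a_i|\le r_i$. Multiplying by $\phi_i(y)$ and summing, we get

$$
\sum_{i=0}^k(a_i-r_i)\phi_i\ \le\ L(g_n(\omega,\cdot))\ \le\ \sum_{i=0}^k(a_i+r_i)\phi_i\qquad\text{on }D_n.
$$

Both sums have $BL$ norm at most $C$, because $|a_i\pm r_i|\le3$. Evaluate these inequalities at $\mathcal Z_n(\omega,\cdot)$, use the monotonicity of $\mathbb E^*_{\Omega_2}$, and apply (1) to each sum. This gives

$$
\Big|\mathbb E^*_{\Omega_2}L\big(g_n(\omega,\mathcal Z_n(\omega,\cdot))\big)-\sum_{i=0}^kp_ia_i\Big|\le C\Delta_n(\omega)+p_0+\sum_{i=1}^kp_ir_i.\tag{6}
$$

For the limit law, (5) and $\mu(S)=1$ give

$$
\Big|\mu(L\circ g)-\sum_{i=0}^kp_ia_i\Big|\le\sum_{i=0}^k\int_S|L\circ g-a_i|\,\phi_i\,d\mu\le p_0+\epsilon.\tag{7}
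$$

Neither bound depends on $L$. Adding them, we obtain, everywhere on $\Omega_1$,

$$
\Gamma_n\le C\Delta_n^*+3\epsilon+\sum_{i=1}^kp_i\,R_n(z_i,\delta_i).\tag{8}
$$

By (Hm) the right-hand side is measurable, so it also bounds $\Gamma_n^*$ for all $n$, almost surely. From (HZ) and (4) we conclude that

$$
\mathbb E_{\Omega_1}\Big(\limsup_{n\to\infty}\Gamma_n^*\Big)\le3\epsilon+\sum_{i=1}^kp_i\,\mathbb E_{\Omega_1}\Big(\limsup_{n\to\infty}R_n(z_i,\delta_i)\Big)\le4\epsilon.
$$

Since $\epsilon$ is arbitrary and $\Gamma_n^*\ge0$, it follows that $\Gamma_n^*\to0$ almost surely. $\square$

### 2.2 Proof of Proposition 1

Assertion (3) still holds, since its proof used only convergence in probability. Write $m(z,\delta):=\limsup_n\mathbb E^*_{\Omega_1}R_n(z,\delta)$. Given $\epsilon\in(0,1)$, use (2) to choose for each $z\in S$ a radius $\delta_z$ with $m(z,\delta_z)\le\epsilon$.

Let $x\in S\cap B(z,\delta_z)$ and $\tau>0$. By (3), $D_n$ meets $B(x,\tau)\cap B(z,\delta_z)$ for large $n$, and then

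$$
\rho(g(x),g(z))\le R_n(x,\tau)^*+R_n(z,\delta_z)^*.
$$

Take expectations, let $n\to\infty$, and then let $\tau\downarrow0$. By (2), this proves (5).

The derivation of (8) used no property of the radii other than (5), so (8) holds here too. Replace each $R_n(z_i,\delta_i)$ in it by its cover and integrate. Since $\mathbb E_{\Omega_1}\Delta_n^*\to0$ by bounded convergence, we get

$$
\limsup_{n\to\infty}\mathbb E_{\Omega_1}\Gamma_n^*\le3\epsilon+\sum_{i=1}^kp_i\,m(z_i,\delta_i)\le4\epsilon.
$$

Hence $\Gamma_n^*\to0$ in mean, and therefore in probability. $\square$
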